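# Loss Aversion with Onlookers Is as Destabilizing as Arbitrary Switching in n-Agent Noncooperative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pseudo-gradient dynamics in which each agent adjusts its state strictly more slowly while its payoff falls than while it rises. The number of agents and their state dimensions are arbitrary, the payoffs are $C^2$, and the Nash equilibrium is nondegenerate. An *onlooker* is an additional loss-averse agent that enters the original payoffs only through additive linear terms, and so changes no original best response. We prove that finitely many onlookers can make the equilibrium exponentially unstable if and only if arbitrary switching of the sensitivities can do so in the original linearized system. Every positive growth rate below the adversarial one is attained, by all solutions starting in an open cone near the equilibrium, and the instability survives perturbation of all payoffs. As an application, a sensitivity ratio $\lambda$ preserves stability in all strongly monotone quadratic games whose Jacobian has sector angle at most $\theta$ if and only if $\lambda\le\cot^2(\theta/2)$. We do not bound the number of agents in the constructions.

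## I. Introduction

A Nash equilibrium is a useful prediction when selfish agents who start near it are led back to it. The standard continuous-time model of their adjustment is the pseudo-gradient dynamics [2], in which each agent climbs its own payoff at a speed set by a sensitivity parameter. These parameters matter: unequal learning rates [3] and asynchronous updates [4] can both destroy stability.

The sensitivities may also react to how an agent is faring. Bowling and Veloso [5] considered agents who learn faster when losing. Motivated by loss aversion [6], Yan and Hayakawa [1] let each agent slow down while its payoff decreases. For two scalar agents with quadratic payoffs and rotating modes, they determined stability from an integral of the radial growth rate, and they exhibited an equilibrium that loss aversion destabilizes. That example is nongeneric, since the full gradients of both payoffs vanish at the equilibrium. Their method is planar, and they left open the cases of more agents and higher-dimensional states, as well as convergence rates.

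In switched systems theory, the usual substitute for a planar analysis is to require stability under arbitrary switching [7]. The circle criterion and its phase formulations [8], [9] give sufficient conditions for this. General converses to such conditions allow destabilizing operators with memory [10]. For loss-averse agents, this route looks very conservative. Their switching is tied to the payoffs that drive the motion, and for two generic scalar agents the switching curves are even forced to be tangent to the best-response lines [1, Proposition 1].

In this paper, we show that this restriction disappears in larger systems. Let $\sigma$ be the largest growth exponent of the linearized dynamics under arbitrary switching. For $C^2$ payoffs, a nondegenerate equilibrium and strictly loss-averse agents, Theorem 1 gives the following.

- If $\sigma<0$, the equilibrium is exponentially stable whatever onlookers are added.
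- If $\sigma>0$, then for every $\gamma\in(0,\sigma)$ suitable onlookers make it robustly unstable with growth rate $\gamma$. No rate above $\sigma$ is possible.

Theorem 2 applies this equivalence to find the largest sensitivity ratio tolerated by all strongly monotone games of a given sector angle.

The mechanism is that two loss-averse rivals compute an absolute value, so that many such pairs can signal to each agent when to speed up. We combine it with several known ideas: control Chetaev functions [11], reconstruction of a state from its past [12], and approximation by one-layer networks [13]. The sufficiency half of Theorem 2 is, apart from the boundary case, an instance of the circle criterion. The necessity half uses the classical unboundedness of the conjugate function in $L^1$, and it adds quadratic quantities over several signals in the spirit of [14].

Section II formulates the problem. Section III characterizes cones of growing trajectories and the payoff trends of a pair of rivals. Section IV states the stability results, Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

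*Notations.* We write $|\cdot|$ for the Euclidean norm, $(\cdot)^{\mathrm T}$ for transpose, $(\cdot)^{\dagger}$ for conjugate transpose, $\mathrm j=\sqrt{-1}$, $s_{\min}$ for the smallest singular value, and $\mathrm{co}$ for the convex hull.

## II. Problem Formulation

### A. Noncooperative Systems with Smooth Payoffs

Agent $i\in\{1,\dots,n\}$ controls $x_i\in\mathbb R^{d_i}$ and has a $C^2$ payoff $J_i(x)$, where $x=(x_1,\dots,x_n)\in\mathbb R^d$. The pseudo-gradient $g$ has blocks $g_i\triangleq\nabla_{x_i}J_i$. Agent $i$ has two sensitivities, $\alpha_i^{\rm L}$ and $\alpha_i^{\rm H}$. We denote this system by $\mathcal G$ and assume the following throughout.

**Assumption 1.** We have $g(x^*)=0$. The matrix $A\triangleq-\frac{\partial g}{\partial x}(x^*)$ is nonsingular and has positive definite diagonal blocks. Moreover, $0<\alpha_i^{\rm L}<\alpha_i^{\rm H}$ for every $i$.

Thus $x^*$ is a strict local Nash equilibrium, and it is the unique Nash equilibrium if the payoffs are quadratic. We take $x^*=0$ except when perturbing the payoffs.

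### B. Loss-Averse Pseudo-Gradient Dynamics

As in [1], the agents follow

$$
\dot x_i=\alpha_i\,g_i(x),\qquad
\alpha_i=\begin{cases}\alpha_i^{\rm L},&\dot J_i<0,\\ \alpha_i^{\rm H},&\dot J_i>0.\end{cases}\tag{1}
$$

This rule is implicit, because $\dot J_i$ depends on all the sensitivities. To define solutions, let

$$
\mathcal D\triangleq\{\mathrm{diag}[\alpha_1I_{d_1},\dots,\alpha_nI_{d_n}]:\ \alpha_i^{\rm L}\le\alpha_i\le\alpha_i^{\rm H}\}.
$$

Call $D\in\mathcal D$ *consistent* at $x$ if it obeys (1) with $\dot J_i=\nabla J_i(x)^{\mathrm T}Dg(x)$, where $\alpha_i$ is unrestricted in its interval when $\dot J_i=0$. A *solution* is an absolutely continuous function satisfying, almost everywhere,

$$
\dot x\in\mathrm{co}\{Dg(x):\ D\text{ is consistent at }x\}.\tag{2}
$$

The consistent profiles are the fixed points of the continuous map that sends each $\alpha_i$ to the point of $[\alpha_i^{\rm L},\alpha_i^{\rm H}]$ nearest to $\alpha_i+\dot J_i$. They exist by Brouwer's theorem, and their graph over $x$ is closed. Hence (2) has a solution from every initial state [15].

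Every trajectory that obeys (1) at almost all times is a solution, including those with the flash switchings of [1]. Our statements concern all solutions, so they do not depend on how ties are resolved.

**Definition 1.** Let $\gamma>0$. The equilibrium is *$\gamma$-unstable* if there are a nonempty open cone $\mathcal C$ and constants $r,c>0$ such that every solution with $x(0)-x^*\in\mathcal C$ satisfies

$$
|x(t)-x^*|\ge c\,e^{\gamma t}|x(0)-x^*|
$$

as long as it stays within distance $r$ of $x^*$. It is *robustly $\gamma$-unstable* if this remains true for the nearby equilibrium, with the same $\mathcal C,r,c$, after every sufficiently small $C^2$ perturbation of the payoffs and every sufficiently small perturbation of the sensitivities.

Either property implies Lyapunov instability.

### C. Onlookers and Arbitrary Switching

Fix any $0<\beta^{\rm L}<\beta^{\rm H}$.

**Definition 2.** An *extension* of $\mathcal G$ adds $m\ge0$ agents, called *onlookers*, with scalar states $y_1,\dots,y_m$ and sensitivities $\beta^{\rm L},\beta^{\rm H}$. Its payoffs are

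$$
\tilde J_i=J_i(x)+e_i^{\mathrm T}y,\qquad
\tilde J_{n+k}=-\tfrac{\kappa_k}{2}y_k^2+y_k\,\ell_k(x,y_1,\dots,y_{k-1})+e_{n+k}^{\mathrm T}y.\tag{3}
$$

Here $\kappa_k>0$, the functions $\ell_k$ are linear, and the $k$th entry of $e_{n+k}$ is zero.

The terms $e^{\mathrm T}y$ affect nobody's best response, and each original agent keeps its pseudo-gradient $g_i(x)$. An extension satisfies Assumption 1 at the origin. Its matrix $\tilde A$ is block lower triangular, with diagonal blocks $A,\kappa_1,\dots,\kappa_m$.

We compare extensions with the arbitrarily switched linear system

$$
\dot x=-D(t)Ax,\qquad D(\cdot)\text{ measurable with values in }\mathcal D.\tag{4}
$$

Let $\Phi_D(t)$ be its transition matrix from time $0$ to time $t$, and define

$$
\sigma\triangleq\lim_{t\to\infty}\frac1t\log\sup_{D(\cdot)}\|\Phi_D(t)\|.
$$

The limit exists by submultiplicativity. It depends only on $A$ and the sensitivities.

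## III. Conic Domains Characterizing Growth and Payoff Trends

Call $D\in\mathcal D$ *first-order consistent* at $x$ if it obeys the consistency rule with $\dot J_i$ replaced by the *first-order rate* $-\nabla J_i(0)^{\mathrm T}DAx$. This notion is invariant under positive scaling of $x$.

A *Chetaev candidate* is a continuous function $V$ that is positive somewhere, satisfies $V(cx)=c^2V(x)$ for all real $c$, and is $C^1$ on a neighborhood of the cone

$$
\mathcal C_V\triangleq\{x\neq0:\ V(x)\ge0\}.
$$

The first lemma adapts Chetaev's instability test to (2).

**Lemma 1.** *Let $\gamma>0$ and let $V$ be a Chetaev candidate. Suppose that*

$$
-\nabla V(x)^{\mathrm T}DAx>2\gamma V(x)\tag{5}
$$

*for every $x\in\mathcal C_V$ and every $D$ that is first-order consistent at $x$. Then the equilibrium is robustly $\gamma$-unstable.*

An adversary in (4) can consult a clock, whereas (1) depends only on the state. The next lemma shows that finitely many stable filters can replace the clock.

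**Lemma 2.** *Let $0<\gamma<\sigma$. There is an integer $p$ for which the system*

$$
\dot x=-DAx,\qquad \dot z_k=x-kz_k,\quad z_k\in\mathbb R^d,\quad k=1,\dots,p,\tag{6}
$$

*written as $\dot\xi=F_D\xi$, admits a Chetaev candidate $V$ with*

$$
\max_{D\in\mathcal D}\nabla V(\xi)^{\mathrm T}F_D\xi>2\gamma V(\xi),\qquad \xi\in\mathcal C_V.
$$

It remains to make loss-averse agents choose a maximizing profile. The desired switching law is even in the state, while a first-order rate is odd in the state for each fixed $D$. Two rivals supply the missing nonlinearity.

**Lemma 3.** *Let $\xi$ be the state of the agents already present, let $b$ be a vector, and let $\kappa,\eta>0$. Add two onlookers with states $y^\pm$ and payoffs*

$$
-\tfrac\kappa2(y^\pm)^2\pm\eta\,y^\pm\,b^{\mathrm T}\xi-y^\mp,\tag{7}
$$

*and put $\zeta^\pm=y^\pm/\eta$. Under every first-order consistent profile,*

$$
\Big|\dot\zeta^++\dot\zeta^--(\beta^{\rm H}-\beta^{\rm L})\,|b^{\mathrm T}\xi|\Big|\le4\beta^{\rm H}\kappa\max\{|\zeta^+|,|\zeta^-|\}.\tag{8}
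$$

**Remark 1.** Lemma 3 rests on the observation in [1, Proposition 1] that, to first order, each of two agents switches on the other's best-response line. This leaves an isolated pair no choice of switching lines. It also makes the pair a reliable rectifier inside a larger system.

## IV. Stability Analysis

If $A+A^{\mathrm T}>0$, define the *angle*

$$
\vartheta(A)\triangleq\max_{v\in\mathbb C^d\setminus\{0\}}|\arg(v^\dagger Av)|\in[0,\pi/2).
$$

It is continuous in $A$. Whenever we write $\vartheta(A)$, the condition $A+A^{\mathrm T}>0$ is understood. For quadratic payoffs this condition is strong monotonicity, and $\vartheta(A)=0$ means that the game is a potential game.

### A. Case 1: A Given Game

The following is our main result.

**Theorem 1.** *Let $\mathcal G$ satisfy Assumption 1, and fix any onlooker sensitivities $0<\beta^{\rm L}<\beta^{\rm H}$.*

1. *If $\sigma<0$, the equilibrium of every extension is locally exponentially stable. It is globally exponentially stable if the payoffs are quadratic.*
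2. *If $0<\gamma<\sigma$, the equilibrium of some extension is robustly $\gamma$-unstable. If also $\vartheta(A)<\theta$, the extension can be chosen with $\vartheta(\tilde A)<\theta$.*
3. *If $\gamma>\max\{\sigma,0\}$, the equilibrium of no extension is $\gamma$-unstable.*

*In particular, some extension is $\gamma$-unstable for some $\gamma>0$ if and only if $\sigma>0$. In that case the supremum of the attainable rates is $\sigma$.*

**Remark 2.** The onlookers may be arbitrarily close to loss-neutral. The instability in 2) holds on an open set of games. That set contains games in which no payoff has a vanishing full gradient at the equilibrium, which is the generic Case 1 of [1].

### B. Case 2: All Games with a Given Angle

By Theorem 1, questions about this class reduce to questions about $\sigma$. The next two results answer them.

**Proposition 1.** *Suppose that $\vartheta(A)\le\theta<\pi/2$ and*

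$$
\delta\triangleq\max_i\frac{\alpha_i^{\rm H}-\alpha_i^{\rm L}}{\alpha_i^{\rm H}+\alpha_i^{\rm L}}\le\cos\theta .
$$

*Then $\sigma<0$. Moreover, with $\bar D$ the midpoint of $\mathcal D$,*

$$
\sigma\le-(\cos\theta-\delta)\,s_{\min}(\bar D^{1/2}A\bar D^{1/2}).\tag{9}
$$

**Proposition 2.** *Let $0<\theta<\pi/2$ and $\cos\theta<\delta<1$. There is a real matrix $A$ with $\vartheta(A)<\theta$ such that $\sigma>0$ when all agents are scalar and have sensitivities $1-\delta$ and $1+\delta$.*

**Theorem 2.** *Let $\lambda>1$ and $0<\theta<\pi/2$.*

1. *If $\lambda\le\cot^2(\theta/2)$, then every game satisfying Assumption 1 with $\vartheta(A)\le\theta$ and $\alpha_i^{\rm H}/\alpha_i^{\rm L}\le\lambda$ for all $i$ has a locally exponentially stable equilibrium $x^*$. The stability is global for quadratic payoffs.*
2. *If $\lambda>\cot^2(\theta/2)$, there is a quadratic game with finitely many scalar agents, $\vartheta(A)<\theta$, and $(\alpha_i^{\rm L},\alpha_i^{\rm H})=(1,\lambda)$ for all $i$, whose equilibrium is robustly $\gamma$-unstable for some $\gamma>0$.*

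**Remark 3.** In 2), every constant sensitivity profile $D$ is stable, with Lyapunov function $x^{\mathrm T}D^{-1}x$. The instability is caused by the switching alone.

**Remark 4.** The threshold cannot be found in the plane. For two scalar agents, $\vartheta(A)<\pi/4$ implies $|a_{12}a_{21}|<a_{11}a_{22}$. A weighted maximum norm then decreases for all sensitivity ratios. By Theorem 2, no positive angle gives such protection for all numbers of agents.

### C. Discussion on Scope

Theorem 1 describes the worst case over extensions. When $\sigma>0$, a particular extension, or $\mathcal G$ itself, may still be stable. When $\sigma=0$, exponential instability is excluded, but we do not decide Lyapunov stability. The instability is local, and we make no claim about a trajectory after it leaves the ball in Definition 1.

Both theorems also hold if all agents speed up, instead of slowing down, while their payoffs fall. The stability proofs do not use the switching rule, and in the instability proof it suffices to change the sign of every vector $e$ in (3).

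## V. Illustrative Numerical Examples

*Example 1.* In Example 1 of [1], the sensitivity ratios are $2$ and $3$. Multiply the two payoffs by $3$ and $4$, and divide the sensitivities by the same factors. The solutions do not change, and

$$
A=\begin{bmatrix}6&12\\-12&8\end{bmatrix},\qquad \tan\vartheta(A)=\frac{12}{\sqrt{48}}=\sqrt3 .
$$

The threshold is $\cot^2(\pi/6)=3$. Hence the equilibrium is globally exponentially stable in every extension, for all sensitivities with ratios at most $3$.

*Example 2.* In Example 2 of [1], the sensitivity intervals are $[1,6]$ and $[1,9]$, and $A$ has rows $(2,-4)$ and $(4,2)$. The profiles $\mathrm{diag}[6,1]$ and $\mathrm{diag}[1,9]$ give $-DA=N_1-7I$ and $-DA=N_2-10I$, where

$$
N_1=\begin{bmatrix}-5&24\\-4&5\end{bmatrix},\qquad N_2=\begin{bmatrix}8&4\\-36&-8\end{bmatrix}.
$$

Here $N_1^2=-71I$, $N_2^2=-80I$ and $\mathrm{tr}(N_1N_2)=-960$. Alternate the two profiles for times $\pi/(4\sqrt{71})$ and $\pi/(4\sqrt{80})$. The period is less than $0.182$. The monodromy matrix is a scalar exceeding $e^{-1.531}$ times a matrix with determinant $1$ and trace $1-480/\sqrt{5680}$. The latter has spectral radius exceeding $e^{1.643}$, so $\sigma>0.6$.

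The instability found in [1] uses a switching pattern that an arbitrarily small change of the payoffs alters near the equilibrium. By Theorem 1, the same two agents have an extension that is robustly $0.6$-unstable.

## VI. Conclusion

For nondegenerate equilibria and strictly loss-averse agents, payoff-driven switching in the presence of suitable onlookers attains every positive growth rate below that of arbitrary switching. This holds although the onlookers change no original best response. For strongly monotone games of angle at most $\theta$, it yields the exact tolerable ratio $\cot^2(\theta/2)$. The least number of onlookers needed, and the threshold for a fixed number of agents, remain open.

## Appendix

We use three published results.

- **(F1)** [16] For a bounded set of square matrices, the joint spectral radius equals the supremum of $\varrho(M)^{1/k}$ over all $k$ and all products $M$ of $k$ members. Here $\varrho$ is the spectral radius.
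- **(F2)** [17, Section 3.5] The functions $\xi\mapsto|b^{\mathrm T}\xi|$, $|b|=1$, span a dense subspace of the even continuous functions on the unit sphere. Equivalently, the cosine transform is injective on even signed measures.
- **(F3)** [18] Let $F,C$ be real matrices with $F$ Hurwitz. Suppose that $|Cv|\le|(\mathrm j\omega I-F)v|$ for all real $\omega$ and complex $v$. Then there is a real symmetric $P$ with $|w|^2-|Cx|^2-2x^{\mathrm T}P(Fx+w)\ge0$ for all real $x,w$.

### Proof of Lemma 1

We claim that, for some $r>0$ and all sufficiently small perturbations,

$$
\nabla V(u)^{\mathrm T}Dg(x^*+u)>2\gamma V(u)\tag{10}
$$

whenever $u\in\mathcal C_V$, $|u|\le r$, and $D$ is consistent at $x^*+u$. Here $g$ and $x^*$ belong to the perturbed game. The perturbed equilibrium exists and tends to $0$ with the perturbation, because $A$ is nonsingular.

Suppose the claim fails. Then there are games converging to $\mathcal G$, with data $J_i^k,g^k,x_k^*$, and violations $(u_k,D_k)$ of (10) with $u_k\to0$. Along a subsequence, $u_k/|u_k|\to u\in\mathcal C_V$ and $D_k\to D\in\mathcal D$. By $C^2$ convergence,

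$$
g^k(x_k^*+u_k)/|u_k|\to-Au,\qquad \nabla J_i^k(x_k^*+u_k)\to\nabla J_i(0).
$$

Thus each payoff rate, divided by $|u_k|$, converges to the first-order rate at $u$. If this limit is nonzero, the payoff rates eventually have its sign. Hence $D$ is first-order consistent at $u$. Dividing the violated inequality by $|u_k|^2$ and passing to the limit contradicts (5).

Inequality (10) is preserved by convex combinations of velocities. Therefore every solution with $V(x(0)-x^*)>0$ satisfies

$$
V(x(t)-x^*)\ge e^{2\gamma t}V(x(0)-x^*)
$$

while it stays in the ball. Let $\bar V>0$ be the maximum of $V$ on the unit sphere. Definition 1 holds with $\mathcal C=\{u:V(u)>\bar V|u|^2/4\}$ and $c=1/2$. $\square$

### Proof of Lemma 2

*Step 1: a periodic schedule.* The set of all matrices $\Phi_D(1)$ has joint spectral radius $e^\sigma$. By (F1), there is a $T$-periodic schedule in (4) with a Floquet multiplier of modulus greater than $e^{\gamma T}$.

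This property survives small $L^1$ changes of the schedule. Take a Fejér mean, shrink it slightly toward the midpoint of $\mathcal D$, and add small multiples of $\cos(2\pi t/T)$. We obtain such a schedule $D(t)\in\mathcal D$ in which every $\alpha_i(t)$ is a trigonometric polynomial with nonzero first harmonic. In particular:

(P) The matrix $\dot D(s)$ is invertible except at isolated $s$. If $t-t'\notin T\mathbb Z$, the same holds for $D(t-s)-D(t'-s)$.

Increasing $\gamma$ slightly only strengthens the conclusion. We may therefore assume that no multiplier has modulus exactly $e^{\gamma T}$.

*Step 2: recovering the phase.* Let $\mathcal U\neq\{0\}$ be the space of real solutions of $\dot u=-D(t)Au$ that start in the spectral subspace of the multipliers of modulus greater than $e^{\gamma T}$. It is finite dimensional and invariant under shifts by $T$. Its elements and their derivatives tend to zero as $t\to-\infty$. Fix a norm on $\mathcal U$, and put

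$$
L_pu(t)\triangleq\Big(u(t),\ \int_0^\infty e^{-s}u(t-s)\,ds,\ \dots,\ \int_0^\infty e^{-ps}u(t-s)\,ds\Big).
$$

For $u\in\mathcal U$, the function $L_pu$ solves (6) with $D=D(t)$. The filters add only the multipliers $e^{-kT}$. Hence

$$
E(t)\triangleq\{L_pu(t):u\in\mathcal U\}
$$

is the $T$-periodic Floquet subspace of (6) for the multipliers of modulus greater than $e^{\gamma T}$. We claim that, for all large $p$:

- (a) $F_{D(t)}\xi\notin E(t)$ for every $t$ and every $\xi\in E(t)\setminus\{0\}$;
- (b) $E(t)\cap E(t')=\{0\}$ whenever $t-t'\notin T\mathbb Z$.

We use the fact that a bounded continuous function on $[0,\infty)$ is zero if its Laplace transform vanishes at all positive integers. This follows from the Weierstrass theorem in the variable $e^{-s}$.

Suppose (a) fails for infinitely many $p$. Then $L_p\dot u_p(t_p)=L_pv_p(t_p)$ for some $u_p,v_p\in\mathcal U$ with $\|u_p\|=1$ and some $t_p\in[0,T]$. The first block of this identity shows that $v_p$ is bounded. Pass to a subsequence with limits $u,v,t$. Each fixed block of the identity passes to the limit, so $\dot u=v$ on $(-\infty,t]$. Differentiating the equation for $u$ and comparing it with that for $v$ gives $\dot DAu=0$ there. By (P) and the invertibility of $A$, we get $u=0$, a contradiction.

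Fix $p_0$ for which (a) holds. Since $v\mapsto v(t)$ is injective on $\mathcal U$, property (a) makes $(t,u)\mapsto L_{p_0}u(t)$ an immersion on $\mathbb R\times(\mathcal U\setminus\{0\})$. This map is therefore locally injective.

Suppose (b) fails for infinitely many $p$. Then $L_pu_p(t_p)=L_pv_p(t_p')$ with $\|u_p\|=1$, $t_p\in[0,T]$ and $0<|t_p-t_p'|\le T/2$. Taking limits as before gives $u(t-s)=v(t'-s)$ for all $s\ge0$. Consequently,

$$
\big(D(t-s)-D(t'-s)\big)Au(t-s)=0 .
$$

Since $u\ne0$, property (P) forces $t=t'$, and then $u=v$. This contradicts local injectivity at $(t,u)$. We now fix $p$ satisfying (a) and (b).

*Step 3: a time-dependent Chetaev function.* Write $F(t)=F_{D(t)}$. Let $\Pi(t)$ be the Floquet projection with kernel $E(t)$, and let $\Psi(s,t)$ be the transition matrix of $F(t)-\gamma I$. Define

$$
Q(t,\xi)\triangleq\int_t^\infty|\Psi(s,t)\Pi(t)\xi|^2ds,\qquad
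R(t,\xi)\triangleq\int_{-\infty}^t|\Psi(s,t)(I-\Pi(t))\xi|^2ds .
$$

Both integrals converge and define smooth $T$-periodic quadratic forms. Also, $Q(t,\xi)\ge c_1|\Pi(t)\xi|^2$ for some $c_1>0$. For $\epsilon>0$, put $W\triangleq\epsilon R-Q$. Differentiating along the flow $\Psi$ gives, for $\xi\neq0$,

$$
\partial_tW+\nabla_\xi W^{\mathrm T}F(t)\xi-2\gamma W=\epsilon|(I-\Pi)\xi|^2+|\Pi\xi|^2>0.\tag{11}
$$

*Step 4: eliminating time.* Set $V(\xi)\triangleq\max_tW(t,\xi)$. This function is continuous, satisfies $V(c\xi)=c^2V(\xi)$, and is positive on $E(t)\setminus\{0\}$.

Let $\xi\in E(t_0)\setminus\{0\}$. By (b), the nonnegative function $Q(\cdot,\xi)$ vanishes only at $t_0$ modulo $T$. Differentiating $\Pi(t)\xi(t)=0$ along the solution through $\xi$ gives

$$
\dot\Pi(t_0)\xi=-\Pi(t_0)F(t_0)\xi,
$$

which is nonzero by (a). Together with $Q\ge c_1|\Pi\xi|^2$, this gives $\partial_t^2Q(t_0,\xi)>0$.

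We deduce that, for small $\epsilon$ and every $\xi\in\mathcal C_V$, the maximizer of $W(\cdot,\xi)$ is unique modulo $T$ and nondegenerate. Otherwise, take $\epsilon_k\to0$ and unit counterexamples $\xi_k\to\xi$. Since the maxima are nonnegative, $\min_tQ(t,\xi_k)\to0$, so $\xi\in E(t_0)$ for some $t_0$. The functions $W(\cdot,\xi_k)$ converge in $C^2$ to $-Q(\cdot,\xi)$, which has a unique nondegenerate maximizer. That property is $C^2$-open on the circle, a contradiction.

Fix such an $\epsilon$. By the implicit function theorem, the maximizer $\tau(\xi)$ is smooth near $\mathcal C_V$, and hence so is $V$. At $t=\tau(\xi)$ we have $\partial_tW=0$ and $\nabla V=\nabla_\xi W$. Thus (11) gives the required inequality with $D=D(\tau(\xi))$. $\square$

### Proof of Lemma 3

Put $s=b^{\mathrm T}\xi$ and $\epsilon=\kappa\max\{|\zeta^+|,|\zeta^-|\}$. Let $\beta^\pm$ be the current sensitivities of the pair. Then

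$$
\dot\zeta^\pm=\beta^\pm(\pm s-\kappa\zeta^\pm),
$$

so $\dot\zeta^++\dot\zeta^-$ differs from $(\beta^+-\beta^-)s$ by at most $2\beta^{\rm H}\epsilon$. By (7), the first-order rate of onlooker $\pm$ is $-\eta\dot\zeta^\mp$.

If $s>\epsilon$, then $\dot\zeta^+>0>\dot\zeta^-$. Consistency forces $\beta^+=\beta^{\rm H}$ and $\beta^-=\beta^{\rm L}$. If $s<-\epsilon$, the roles are reversed. In both cases,

$$
(\beta^+-\beta^-)s=(\beta^{\rm H}-\beta^{\rm L})|s|.
$$

If $|s|\le\epsilon$, each side of this equation has modulus at most $\beta^{\rm H}\epsilon$. This proves (8). $\square$

### Proof of Theorem 1

*Statements 1) and 3).* Let $\tilde\sigma$ be the exponent of an extension, with state $X$ and pseudo-gradient $\tilde g$. Triangularity and variation of constants give

$$
\tilde\sigma\le\max\{\sigma,\,-\beta^{\rm L}\kappa_1,\dots,-\beta^{\rm L}\kappa_m\}.
$$

For $s>\tilde\sigma$, define the norm $\|X\|_s\triangleq\sup_{t\ge0,\,D(\cdot)}e^{-st}|\tilde\Phi_D(t)X|$. In this norm, $\|e^{-hD\tilde A}\|_s\le e^{sh}$ for every profile $D$ and every $h\ge0$.

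At almost every time, a solution satisfies $\dot X=D\tilde g(X)$ for some profile $D$. Hence

$$
\tfrac{d}{dt}\|X\|_s\le s\|X\|_s+\|D(\tilde g(X)+\tilde AX)\|_s .
$$

The last term is $o(|X|)$ uniformly in $D$, and it vanishes for quadratic payoffs. If $\sigma<0$, choosing $s\in(\tilde\sigma,0)$ proves 1).

If $\gamma>\max\{\sigma,0\}$, the same inequality gives $|X(t)|\le Ce^{s't}|X(0)|$ in a small ball, for some $s'<\gamma$. Solutions starting close enough to $0$ remain in that ball for arbitrarily long times. This excludes $\gamma$-instability and proves 3).

*Statement 2), Step 1: the filters.* Take $p$ from Lemma 2. For each $k\le p$ and each scalar coordinate $x^{(a)}$ of $x$, add an onlooker with state $y$ and payoff

$$
\big(-\tfrac k2y^2+\eta_0\,y\,x^{(a)}\big)/\beta^{\rm L},\qquad\eta_0>0.
$$

At sensitivity $\beta^{\rm L}$, the variables $y/\eta_0$ obey the filter equations in (6). Call the original agents and these onlookers the *core*. Let $\xi$ be its state and $A_1$ its matrix, and write $\alpha_i^{\rm L},\alpha_i^{\rm H}$ for the sensitivities of all core agents.

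As $\eta_0\to0$, the matrix $A_1$ tends to the direct sum of $A$ and a positive diagonal matrix. If $\vartheta(A)<\theta$, fix $\eta_0$ so small that $\vartheta(A_1)<\theta$. Otherwise take $\eta_0=1$.

After this linear change of variables, Lemma 2 gives a Chetaev candidate $V$ for the core. On the compact set $S\triangleq\{\xi\in\mathcal C_V:|\xi|=1\}$, define

$$
H_i(\xi)\triangleq-\nabla_{\xi_i}V(\xi)^{\mathrm T}(A_1\xi)_i .
$$

Allowing the filters to vary their sensitivities can only increase the maximum in Lemma 2. By compactness, there is $c>0$ such that

$$
\max_{\alpha}\sum_i\alpha_iH_i(\xi)\ge2\gamma V(\xi)+3c,\qquad\xi\in S,\tag{12}
$$

where each $\alpha_i$ ranges over $[\alpha_i^{\rm L},\alpha_i^{\rm H}]$.

*Step 2: the rivals.* Choose $\epsilon>0$ with $2\epsilon\sum_i(\alpha_i^{\rm H}-\alpha_i^{\rm L})\le c$. Each $H_i$ is even and continuous on the symmetric set $S$, so it has an even continuous extension to the sphere. By (F2), there are unit vectors $b_1,\dots,b_q$ and real numbers $c_{il}$ such that

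$$
\Big|H_i(\xi)-\sum_{l=1}^qc_{il}|b_l^{\mathrm T}\xi|\Big|\le\epsilon,\qquad\xi\in S.\tag{13}
$$

For each $l$, add a pair (7) with $b=b_l$ and common parameters $\kappa,\eta$. To the payoff of core agent $i$, add

$$
\frac{M}{\eta(\beta^{\rm H}-\beta^{\rm L})}\sum_{l=1}^qc_{il}(y_l^++y_l^-),\qquad M>0.
$$

The result is an extension in the sense of Definition 2. Let $\zeta\in\mathbb R^{2q}$ collect the variables $y_l^\pm/\eta$. For $\rho>0$, the function

$$
U(\xi,\zeta)\triangleq V(\xi)-\rho|\zeta|^2
$$

is a Chetaev candidate. We choose $\rho$, then $M$ and $\kappa$, and finally $\eta$, so that $U$ satisfies Lemma 1.

*Step 3: verification.* Take $(\xi,\zeta)\in\mathcal C_U$ and a first-order consistent profile. Dots now denote derivatives along the linearized dynamics under this profile. Necessarily $\xi\ne0$, so by homogeneity we may assume $\xi\in S$. Then

$$
|\zeta|\le B\triangleq\sqrt{\bar V/\rho},\qquad \bar V\triangleq\max_SV .
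$$

The terms containing $\kappa$ contribute nonpositively to $\zeta^{\mathrm T}\dot\zeta$. Therefore

$$
2\rho\,\zeta^{\mathrm T}\dot\zeta\le2\rho\beta^{\rm H}\sqrt{2q}\,B=2\beta^{\rm H}\sqrt{2q\rho\bar V}\le c,\tag{14}
$$

once $\rho$ is fixed small enough. This choice does not depend on $M,\kappa,\eta$.

Let $r_i$ be the first-order rate of core agent $i$. The payoff that it had before Step 2 contributes at most a constant $C_0$ in modulus, and $C_0$ depends only on the core. By (8) and (13),

$$
\Big|\frac{r_i}{M}-H_i(\xi)\Big|\le\epsilon+\frac{C_0}{M}+\frac{4\beta^{\rm H}\kappa B}{\beta^{\rm H}-\beta^{\rm L}}\sum_l|c_{il}| .
$$

Fix $M$ large and $\kappa$ small, so that the right side is at most $2\epsilon$ for all $i$.

If $|H_i(\xi)|>2\epsilon$, then $r_i$ has the sign of $H_i(\xi)$. Loss aversion then selects the value of $\alpha_i$ that maximizes $\alpha_iH_i(\xi)$. If $|H_i(\xi)|\le2\epsilon$, every value of $\alpha_i$ comes within $2\epsilon(\alpha_i^{\rm H}-\alpha_i^{\rm L})$ of that maximum. Hence (12) gives

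$$
\dot V=\sum_i\alpha_iH_i\ge2\gamma V+2c.
$$

Combining this with (14) yields

$$
\dot U\ge2\gamma V+c>2\gamma U .
$$

By Lemma 1, the equilibrium is robustly $\gamma$-unstable, for each $\eta>0$. As $\eta\to0$, the matrix $\tilde A$ tends to the direct sum of $A_1$ and $\kappa I$. A small $\eta$ therefore also preserves the strict angle bound. $\square$

### Proof of Proposition 1

Substitute $x=\bar D^{1/2}x'$. This replaces $A$ by $\bar D^{1/2}A\bar D^{1/2}$, which has the same angle, and it replaces $D$ by $\bar D^{-1}D$. It thus suffices to treat all diagonal schedules with entries in $[1-\delta,1+\delta]$. We keep the names $x,A,D$.

Put $\nu\triangleq(\cos\theta-\delta)s_{\min}(A)\ge0$. Since $|\mathrm{Im}(v^\dagger Av)|\le\sin\theta\,|v||Av|$, we have

$$
|(A+\mathrm j\omega I)v|^2\ge|Av|^2+\omega^2|v|^2-2|\omega|\sin\theta\,|v||Av|\ge\cos^2\theta\,|Av|^2 .
$$

Hence $|(A-\nu I+\mathrm j\omega I)v|\ge\delta|Av|$. Every eigenvalue $a$ of $A$ satisfies $\mathrm{Re}\,a\ge s_{\min}(A)\cos\theta>\nu$, so $\nu I-A$ is Hurwitz. By (F3), there is a symmetric $P$ with

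$$
\Gamma(x,w)\triangleq|w|^2-\delta^2|Ax|^2-2x^{\mathrm T}P\big((\nu I-A)x+w\big)\ge0 .
$$

Setting $w=0$ gives a strict Lyapunov inequality, so $P>0$. Along (4), with $w=(I-D)Ax$,

$$
\tfrac{d}{dt}x^{\mathrm T}Px=-2\nu\,x^{\mathrm T}Px-\Gamma(x,w)-\big(\delta^2|Ax|^2-|w|^2\big)\le-2\nu\,x^{\mathrm T}Px .
$$

This proves (9).

It remains to show $\sigma<0$ when $\nu=0$. Suppose that $x^{\mathrm T}Px\equiv1$ on $[0,1]$ along some solution. Then, almost everywhere, $\Gamma=0$ and $w_k^2=\delta^2(Ax)_k^2$ for each coordinate $k$. The first equality says that $w$ minimizes $\Gamma(x,\cdot)$, so $w=Px$. Thus $x(t)=e^{(P-A)t}x(0)$ on $[0,1]$.

Extend $x$ to all times by this formula. By analyticity, $x^{\mathrm T}Px\equiv1$ and $(Px)_k\equiv\pm\delta(Ax)_k$, with a fixed sign for each $k$. So $\dot x=-D_0Ax$ for a constant diagonal $D_0>0$. But then $x^{\mathrm T}D_0^{-1}x$ decays exponentially, a contradiction.

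The solutions of (4) on $[0,1]$ with $x(0)^{\mathrm T}Px(0)=1$ form a compact set, because the set of profiles is compact and convex [15]. Hence $x(1)^{\mathrm T}Px(1)$ is uniformly less than $1$, and $\sigma<0$. $\square$

### Proof of Proposition 2

Let $\Sigma\triangleq\{z\ne0:|\arg z|<\theta\}$, an open convex cone. Write $\hat f(k)$ for the Fourier coefficients of a $2\pi$-periodic function, and $\|f\|^2$ for the mean of $|f|^2$.

Call $(g,u)$ an *admissible pair* if both are real trigonometric polynomials with only odd harmonics and $|u-g|\le\delta|g|$ pointwise. They will be the pseudo-gradient and the velocity of one agent. The *spectrum* of the pair is

$$
c(k)\triangleq-\mathrm j\,\overline{\hat u(k)}\,\hat g(k),\qquad k=1,3,5,\dots
$$

Scaling a pair multiplies its spectrum by an arbitrary positive weight. We first construct finitely many pairs whose total spectrum lies in $\Sigma$ at every frequency that occurs in them.

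*Step 1: an approximate phase shift.* Put $\phi=\arcsin\delta$ and $\psi=-\phi-\pi/2$, and let

$$
\mu\triangleq1+\delta e^{\mathrm j\psi}=e^{-\mathrm j\phi}\cos\phi,\qquad c_0\triangleq-\mathrm j\bar\mu .
$$

Then $|\arg c_0|=\arccos\delta<\theta$, so $c_0\in\Sigma$. We claim that for every $\epsilon>0$ there is an admissible pair such that the numbers $a_k\triangleq|\hat g(k)|^2$ and $\epsilon_k\triangleq|\hat u(k)-\mu\hat g(k)|^2$ satisfy

$$
\sum_{k>0}a_k=1,\qquad \sum_{k>0}\epsilon_k\le\epsilon.\tag{15}
$$

For $1/2<r<1$, set

$$
f(t)=e^{\mathrm j\pi/4}e^{\mathrm jt}(1-re^{2\mathrm jt})^{-1/2},\qquad g=\mathrm{Re}(e^{-\mathrm j\psi/2}f),\qquad h=\mathrm{Re}(e^{\mathrm j\psi/2}f).
$$

The function $f$ has only positive odd harmonics, so $\hat h(k)=e^{\mathrm j\psi}\hat g(k)$ for $k>0$. With $P_r$ the Poisson kernel, which is positive and has mean $1$,

$$
h^2-g^2=-\sin\psi\;\mathrm{Im}(f^2)=-\sin\psi\;\frac{P_r(2t)-1}{2r}.
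$$

Let $s=1$ where $gh\ge0$ and $s=-1$ elsewhere. Then $(sg-h)^2=(|g|-|h|)^2\le|h^2-g^2|$, so $\|sg-h\|^2\le2$. On the other hand, $\|g\|^2=\|f\|^2/2\to\infty$ as $r\to1$.

For $u=g+\delta sg$ and $k>0$, the difference $\hat u(k)-\mu\hat g(k)$ is the $k$th coefficient of $\delta(sg-h)$. So, for $r$ close to $1$, (15) holds with strict inequality after normalization.

Finally, replace $g$ by a Fourier partial sum, which converges uniformly. Replace the $\pi$-periodic function $s$ by a Fejér mean, which converges in $L^2$, has only even harmonics, and is bounded by $1$. Normalizing again gives an admissible pair satisfying (15).

*Step 2: correcting the spectrum.* Let $\eta=\delta/3$. For odd $k,l>0$, consider the two pairs

$$
g=\big(1\mp\eta\sin((k+l)t)\big)\cos kt,\qquad u=\big(1\pm\eta\cos((k+l)t)\big)\cos kt .
$$

They are admissible because $\sqrt2\,\eta\le\delta(1-\eta)$. Let $\mathbf 1_k$ denote the indicator of frequency $k$. On positive frequencies,

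$$
\hat u=\tfrac12\mathbf 1_k\pm\tfrac\eta4(\mathbf 1_l+\mathbf 1_{l+2k}),\qquad
\hat g=\tfrac12\mathbf 1_k\pm\tfrac{\mathrm j\eta}4(\mathbf 1_l+\mathbf 1_{l+2k}).
$$

When the two spectra are added, the cross terms cancel, also if $k=l$. The sum is a positive multiple of

$$
\mathbf 1_l+\mathbf 1_{l+2k}-\mathrm jK\mathbf 1_k,\qquad K\triangleq4/\eta^2.\tag{16}
$$

Choose $\rho>0$ so that the closed discs of radius $2\rho$ about $c_0$ and about $1$ lie in $\Sigma$. Take the pair from Step 1 with $\epsilon=\rho^3/K$. Its spectrum differs from $c_0a_k$ by at most

$$
\sqrt{a_k\epsilon_k}\le\rho a_k+\epsilon_k/\rho.
$$

For each of the finitely many $(k,l)$ with $a_k\epsilon_l>0$, add (16) with weight $a_k\epsilon_l/\rho^2$. By (15), at frequency $k$ these additions contribute a real number $b_k\ge\epsilon_k/\rho^2$ and an imaginary number of modulus at most $Ka_k\epsilon/\rho^2=\rho a_k$. The total spectrum therefore satisfies

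$$
|c(k)-c_0a_k-b_k|\le2\rho(a_k+b_k).
$$

If $a_k+b_k>0$, then $c(k)=a_k(c_0+z)+b_k(1+z)$ for some $|z|\le2\rho$, so $c(k)\in\Sigma$. If $a_k+b_k=0$, frequency $k$ occurs in none of the pairs.

*Step 3: the matrix.* Stack all the pairs into $\mathbb R^q$-valued functions $g,u$. Let $\Lambda$ be the finite nonempty set of positive frequencies that occur. Then $-\mathrm j\,\hat u(k)^\dagger\hat g(k)=c(k)\in\Sigma$ for $k\in\Lambda$.

For $\gamma>0$, let $v$ be the trigonometric polynomial with $\dot v+\gamma v=u$. As $\gamma\to0$,

$$
z_k\triangleq-\hat v(k)^\dagger\hat g(k)=-\frac{\hat u(k)^\dagger\hat g(k)}{\gamma-\mathrm jk}\to\frac{c(k)}k .
$$

Fix $\gamma>0$ such that $z_k\in\Sigma$ for all $k\in\Lambda$, and define

$$
A_k\triangleq\frac{\hat g(k)\hat g(k)^\dagger}{\bar z_k}+I-\frac{\hat v(k)\hat v(k)^\dagger}{|\hat v(k)|^2}.
$$

Then $A_k\hat v(k)=-\hat g(k)$. For $w\neq0$, the number $w^\dagger A_kw$ is a nonnegative combination of $z_k$ and $1$. The two coefficients cannot both vanish, since $\hat g(k)^\dagger\hat v(k)\ne0$. Hence $w^\dagger A_kw\in\Sigma$.

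Put $A_{-k}=\overline{A_k}$ for $k\in\Lambda$, and put $A_k=I$ for all other $|k|\le k_0\triangleq\max\Lambda$. Let $N=2k_0+1$. Identify $\mathbb R^{qN}$ with the $\mathbb R^q$-valued trigonometric polynomials of degree at most $k_0$, by sampling at the points $2\pi l/N$. Let $A$ be the real matrix that multiplies the $k$th Fourier coefficient by $A_k$. It is unitarily similar to the direct sum of the $A_k$, so $\vartheta(A)<\theta$.

Consider the nonzero function $x(t)=e^{\gamma t}\big(v(t+2\pi l/N)\big)_{l=1}^N$. It satisfies

$$
\dot x=e^{\gamma t}\big(u(t+2\pi l/N)\big)_l,\qquad -Ax=e^{\gamma t}\big(g(t+2\pi l/N)\big)_l .
$$

By admissibility, $\dot x=-D(t)Ax$ for a measurable diagonal $D(t)$ with entries in $[1-\delta,1+\delta]$. Therefore $\sigma\ge\gamma>0$. $\square$

### Proof of Theorem 2

Put $\delta=(\lambda-1)/(\lambda+1)$. Then $\lambda\le\cot^2(\theta/2)$ is equivalent to $\delta\le\cos\theta$. Statement 1) follows from Proposition 1 and statement 1) of Theorem 1 with no onlookers.

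For 2), take $A=(a_{ik})$ from Proposition 2. Its diagonal entries are positive, and it is the matrix of the quadratic game

$$
J_i(x)=-\tfrac12a_{ii}x_i^2-x_i\sum_{k\ne i}a_{ik}x_k .
$$

Dividing all sensitivities by $1-\delta$ turns them into $(1,\lambda)$ and only rescales time, so $\sigma$ remains positive. Apply statement 2) of Theorem 1 with $(\beta^{\rm L},\beta^{\rm H})=(1,\lambda)$. The resulting extension has scalar agents, quadratic payoffs and angle less than $\theta$, and its equilibrium is robustly $\gamma$-unstable for some $\gamma>0$. $\square$
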